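# The Coupling Threshold for Learning the Law of Motion in Multi-population Linear–Quadratic Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-stationary equilibrium of a linear–quadratic mean-field game can be sought by conjecturing a linear law of motion for the mean field, computing best responses, and replacing the conjecture by the law they generate. This is the outer loop of the reinforcement learning algorithm of Zaman, Miehling and Başar for populations on a network. For symmetric coupling weights, we determine up to an absolute constant how much coupling this loop tolerates. Let κ be the normalized coupling strength, m the state dimension of an agent, and τ its settling time. Best response on trajectories contracts whenever κ < 1, but the worst-case threshold for the law of motion is of order 1/d, where d = min{m, 1 + ln τ}. If κ ≤ 1/(18d), the loop converges geometrically on every network, at a rate independent of the number of populations and of their heterogeneity. With κ of order 1/d, for large d, there are games in which three exact rounds produce an exponentially growing mean field. Damping does not remove the dependence on m. For m ≥ 2, coupling just above sin(π/(4m−4)) suffices to defeat every deterministic step-size schedule, when the responses carry arbitrarily small independent errors with densities. For m = 1, the exact loop always converges.

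**Keywords** Mean-field games · Games on networks · Multi-agent reinforcement learning · Expectational stability · Spectral factorization

## 1 Introduction

The mean-field approach replaces a game among many agents by a fixed-point problem for their aggregate behavior. When the equilibrium is non-stationary, the unknown is an infinite trajectory, and the best response depends on all of its future. This is a poor fit for reinforcement learning (RL). Linear–quadratic mean-field games (LQ-MFGs) offer a way out, because the equilibrium trajectory obeys an affine law of motion. An agent who conjectures such a law faces an ordinary state-feedback problem. Zaman, Miehling and Başar [15] use this to learn equilibria of several populations on a network: agents learn responses to the conjectured law, and a simulator returns the law that these responses generate.

Their guarantee rests on the update being a contraction, and they ask how heterogeneity among populations affects convergence. One might hope that contraction is only a technical requirement. The equilibrium is unique, and best response on trajectories contracts under a mild condition on the cost weights.

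We show that passing from trajectories to laws of motion has a price, and we determine its order. The update extracts the causal part of a transfer function, and the causal part of a small function can grow in proportion to the number of time scales present. What counts is the number of time scales within one agent, not the number in the whole network.

### 1.1 Contribution

Coupling weights are symmetric throughout. With κ and d as in Definition 1, our results are the following.

1. *Convergence on every network*: If κd ≤ 1/18, the update converges from the initialization of [15] at rate 9κd, and it tolerates inexact responses (Theorem 1). For scalar agents, the exact update converges with no smallness condition (Theorem 2).
2. *A matching counterexample*: There are games with κd = O(1) and κ arbitrarily small in which the third update is unstable (Theorem 3). The threshold is therefore Θ(1/d). These games have one population, so networks and heterogeneity change the worst-case threshold by at most a constant factor.
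3. *Failure of damping*: For m ≥ 2, two single-input populations with coupling just above sin(π/(4m−4)) defeat all deterministic step sizes in (0,1], under arbitrarily small independent errors with densities (Theorem 4).
4. *The local rate*: For m ≥ 2 and κ → 0, the worst-case local rate lies between (2m−2)κ and 2mκ to first order (Corollary 2).

### 1.2 Related Work

Contraction arguments on trajectories go back to Huang et al. [9]. The iteration studied here was analyzed for one population in [16] and for several in [15], under norm conditions that we discuss in Sects. 3 and 4. Aydın and Başar [3] note the lack of an easily verified condition in the multi-population LQ setting, and give contraction conditions for regularized finite-state games. Plank and Zhang [13] treat finite-horizon graphon games. Zhu and Gao [17] learn the joint Riccati equation directly, and our counterexamples do not apply to that method. We know of no earlier matching bounds on the coupling that the iteration tolerates.

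In economics, the update is known as the map from the perceived to the actual law of motion, and its local stability under small steps is called E-stability [7, 11]. Uniqueness of equilibrium implies E-stability in some model classes [12] but not in general [6]. Ljung et al. [10] found a related instability in recursive identification, caused by the phase of a spectral factor. The possibility of instability is thus known in other settings. Our contribution is the threshold, together with global convergence below it.

Several tools are borrowed. Wiener–Hopf factorization is standard for rational expectations models [1]. Degree-dependent bounds for the Hilbert transform are due to Anderson and Green [2], and the Hankel inequality we use is that of Boyd and Doyle [5]. The proof of Theorem 2 adapts the monotone iteration for M/G/1-type matrix equations [4].

### 1.3 Outline

Section 2 recalls the game and the update. Section 3 gives the convergence results, Sect. 4 the counterexamples, and Sect. 5 some open questions. All proofs are in the Appendix.

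### 1.4 Notation

We write $[L]=\{1,\dots,L\}$ and $\|x\|_Q^2=x^*Qx$. The norm $\|\cdot\|$ is Euclidean or spectral. A matrix is *stable* if its spectral radius $\rho$ is below one. The *circle* is $|z|=1$, the *disc* is $|z|\le1$, and *analytic* means analytic near the disc. The supremum norm on the circle is $\|\cdot\|_\infty$. The operator $\Pi$ keeps the Fourier modes $\bar z^j$, $j\ge0$. A star denotes the conjugate transpose, except in the equilibrium quantities $F^*,K^*,\nu^*$. For a function $g$ with $L\times L$ blocks, set

$$\|g\|_{\rm net}:=\big\|\,[\,\|g_{lk}\|_\infty]_{l,k\in[L]}\,\big\|.$$

This norm is submultiplicative and dominates $\|g\|_\infty$.

## 2 Preliminaries: Learning the Law of Motion in Multi-population LQ-MFGs

The generic agent of population $l\in[L]$ has dynamics $Z^l_{t+1}=A^lZ^l_t+B^lU^l_t+w^l_t$, with state in $\mathbb R^m$, control in $\mathbb R^p$ and independent centered Gaussian noise. Given the mean fields $\bar Z_t=(\bar Z^1_t,\dots,\bar Z^L_t)$, it minimizes the expected long-run average of

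$$\|Z^l_t\|^2_{Q^l}+\|U^l_t\|^2_{R^l}+\sum_{k\in[L]}\|Z^l_t-\bar Z^k_t-\beta^{lk}\|^2_{C^{lk}}.\tag{1}$$

As in [15], $R^l>0$, $Q^l\ge0$, $(A^l,B^l)$ is controllable and $(A^l,(Q^l)^{1/2})$ is observable. The weights $C^{lk}=C^{kl}\ge0$ encode the network. Their symmetry is also used in the proof of [15, Proposition 1].

Let $D^l=Q^l+\sum_kC^{lk}$, and let $A,B,R,D$ be the corresponding block-diagonal matrices. Let $C=[C^{lk}]$, and let $\hat\beta$ have blocks $\sum_kC^{lk}\beta^{lk}$. The stabilizing Riccati solution $P>0$ for $(A,B,D,R)$ satisfies

$$P=D+A^\top PG,\qquad b:=B(R+B^\top PB)^{-1/2},\qquad G:=(I-bb^\top P)A.\tag{2}$$

These matrices are block diagonal, $G$ is stable, and $(G,b)$ is controllable. Following [15], the best response is the linear–quadratic tracking controller. Under it the agents' mean states obey

$$x_{t+1}=Gx_t+bb^\top\sum_{i\ge0}(G^\top)^i(C\bar Z_{t+1+i}+\hat\beta).\tag{3}$$

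Suppose agents conjecture $\bar Z_{t+1}=F\bar Z_t+f$ with $F$ stable. Then (3) is a feedback on $(x_t,\bar Z_t)$. Setting $x_t=\bar Z_t$ gives the new law

$$\mathbb T(F)=G+bb^\top X_FF,\qquad f'=bb^\top(I-G^\top)^{-1}(X_Ff+\hat\beta),\qquad X_F:=\sum_{i\ge0}(G^\top)^iCF^i.\tag{4}$$

The map $\mathbb T$ is the operator in [15, Eq. (70)]. The first phase of their Algorithm 1 is

$$F^{(1)}=0,\qquad F^{(s+1)}=\mathbb T(F^{(s)})+bE^{(s)},\tag{5}$$

where $E^{(s)}$ comes from the error in the learned gains. We call (5) *exact* if all errors vanish. A run that reaches an unstable matrix stops and is counted as not converging. The second phase freezes $F$ and iterates $f\mapsto f'$.

**Definition 1** Let $N_{lk}=\|(D^l)^{-1/2}C^{lk}(D^k)^{-1/2}\|$, with pseudo-inverses if needed. The *coupling strength* is $\kappa=\|N\|$. The *settling time* $\tau$ is the least positive integer with $(G^\tau)^\top PG^\tau\le P/4$. The *depth* is $d=\min\{m,1+\ln\tau\}$.

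These quantities do not depend on the state coordinates. If $C^{lk}\le\kappa_{lk}D^l$, then $N_{lk}\le\sqrt{\kappa_{lk}\kappa_{kl}}$, so $\kappa\le\max_l\sum_k\kappa_{lk}$. Thus κ measures the share of the state cost that comes from tracking mean fields. The following standard fact is our benchmark.

**Proposition 1** *Let $\kappa<1$. For $\hat\beta=0$ and fixed $x_0$, the map $(D^{1/2}\bar Z_t)_{t\ge1}\mapsto(D^{1/2}x_t)_{t\ge1}$ given by (3) is a κ-contraction on $\ell^2$. The map $\mathbb T$ has exactly one stable fixed point, the equilibrium matrix $F^*$.*

## 3 Convergence Below the Threshold

From $s=2$ on, the iterates have the form $F=G+bK$. With $\mathcal T(K):=b^\top X_FF$, iteration (5) reads

$$K^{(2)}=E^{(1)},\qquad K^{(s+1)}=\mathcal T(K^{(s)})+E^{(s)}.$$

The equilibrium gain is $K^*=b^\top X_{F^*}F^*$. Define

$$\Psi(z)=(I-zG)^{-1}b,\qquad h_K(z)=I-zK\Psi(z),\qquad J_K(\lambda)=\Psi(\lambda)^\top X_Fb,$$

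and let $W=\Psi^*C\Psi$ on the circle. The first lemma expresses the update through the projection $\Pi$.

**Lemma 1** *We have $\det h_K(z)=\det(I-zF)/\det(I-zG)$. If $F$ is stable, then on the circle*

$$J_K(\bar z)=\Pi[Wh_K^{-1}](z),\qquad I-h_{\mathcal T(K)}=W-\Pi[Wh_K^{-1}]\,h_K.\tag{6}$$

The projection $\Pi$ is unbounded in the supremum norm, and the functions in (6) involve all $mL$ states. However, each block row of $\Pi[Wg]$ has the poles of only one population. This gives a bound free of $L$.

**Lemma 2** *We have $\|W\|_{\rm net}\le\kappa$, and $\|\Pi[Wg]\|_{\rm net}\le2d\kappa\|g\|_{\rm net}$ for every analytic $g$.*

We measure gains by $\|K\|_\Psi:=\|K\Psi\|_{\rm net}$, which is a norm by controllability. If $\Sigma$ is the controllability Gramian of $(G,b)$, then Parseval's identity and $bb^\top\le\Sigma$ give $\|\Sigma^{-1/2}(F-F^*)\Sigma^{1/2}\|\le\|K-K^*\|_\Psi$.

**Theorem 1** *Suppose $\kappa d\le1/18$ and $\|E^{(s)}\|_\Psi\le\epsilon\le1/18$ for all $s$. Then every iterate of (5) is stable, and*

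$$\|K^{(s)}-K^*\|_\Psi\le\tfrac13(9\kappa d)^{s-2}+2\epsilon,\qquad s\ge2.$$

*With $K$ frozen at any of these iterates, the update of the offset $f=b\nu$ is a $3\kappa d$-contraction in ν. Its fixed point is within $\frac13\|K-K^*\|_\Psi\|\nu^*\|$ of the equilibrium value $\nu^*$.*

For comparison, the single-population condition of [16] is $\|G\|+\|bb^\top\|\|C\|/(1-\|G\|)^2<1$. Neither condition implies the other. For a scalar integrator, the condition of [16] reads $\kappa<1-G$, which is of order $1/\tau$ for slow agents. In fact, scalar agents need no condition at all.

**Theorem 2** *Let $m=1$. On every network, the exact iteration (5) has stable iterates and converges to $F^*$. The offset iteration converges when $F$ is frozen at any iterate or at $F^*$.*

The experiments in [15] use scalar agents, so the failures of the next section do not arise there.

## 4 Failure Above the Threshold

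We design the examples through their closed loops. The next lemma turns such a design into a game.

**Lemma 3** *Let $(G,b)$ be controllable, $\rho(G)<r\le1$, and $\|M(I-zG/r)^{-1}b\|_\infty<1$. Then there are a controllable pair $(A,B)$ and matrices $R>0$, $D>M^\top M$ for which (2) returns $G$ and $b$, with $G^\top PG\le r^2P$.*

### 4.1 Breakdown in Three Rounds

**Theorem 3** *There is an absolute constant $c_0$ such that, for every sufficiently large $n$, some single-population game with $Q>0$ has*

$$p=3,\qquad m=3(n+1),\qquad\tau\le2^{n+1},\qquad\kappa\le c_0/n$$

*and the following property. For zero or sufficiently small errors, $F^{(2)}$ and $F^{(3)}$ are stable, and $F^{(4)}$ has a real eigenvalue greater than one. Against the mean field generated by $F^{(4)}$ with nondegenerate simulator noise, every controller has infinite cost.*

Consider all games with state dimension at most $m$ and settling time at most τ, for any $L$ and $p$. Let $\kappa_c(m,\tau)$ be the supremum of those $\sigma\le1$ for which the exact iteration converges to $F^*$ in all such games with $\kappa<\sigma$.

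**Corollary 1** *There is an absolute constant $c_1$ such that, for all $m,\tau\ge1$,*

$$\frac1{18\min\{m,1+\ln\tau\}}\le\kappa_c(m,\tau)\le\frac{c_1}{\min\{m,1+\ln\tau\}}.$$

The example also bears on the hypotheses of [15, Theorem 3]. In our notation they are

$$T_1=\big\|bb^\top(I-(G^\top)^k)^{-1}C\big\|<1,\qquad T_2=\Big\|bb^\top\sum_{i\ge0}(G^\top)^iC(I-(F^*)^i)(I-F^*)^{-1}\Big\|<1.$$

The exponent $k$ is not specified there, and it may be a misprint.

**Proposition 2** *Fix any integer $k\ge1$. For large $n$, the game of Theorem 3 satisfies $T_1<1$ and $T_2<1$ in suitable state coordinates.*

Thus these two inequalities, as printed, do not suffice to keep the iterates stable. Theorem 1 supplies a condition that does.

### 4.2 Damping and Fictitious Play

The usual remedy for a divergent best-response iteration is averaging:

$$F^{(s+1)}=(1-\alpha_s)F^{(s)}+\alpha_s\big(\mathbb T(F^{(s)})+bE^{(s)}\big),\qquad\alpha_s\in(0,1].\tag{7}$$

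The choice $\alpha_s=1/s$ is fictitious play on laws of motion. Near equilibrium, (7) is governed by $\mathcal L:=I-\mathcal T'(K^*)$, whose eigenvalues can be read from a spectral factor.

**Lemma 4** *Let $\kappa<1$, $h=h_{K^*}$ and $\Theta=I-J_{K^*}$. There is a symmetric $S$ with $\|S-I\|\le\kappa$ such that*

$$I-W=h^*Sh\ \text{ on the circle},\qquad\Theta(\lambda)=h(\lambda)^\top S\ \text{ on the disc}.$$

*Moreover, $\|h^{\pm1}\|_\infty^2\le(1+\kappa)/(1-\kappa)$. The eigenvalues of $\mathcal L$, with multiplicity, are those of $\Theta(\lambda)$ as λ runs over the eigenvalues of $F^*$.*

Weak coupling therefore makes $\Theta(\lambda)$ nearly unitary, but need not make it close to $I$. In the next example the time scales of two populations interlace, and each scale rotates Θ a little further.

**Theorem 4** *Let $m\ge2$ and $\sin\frac{\pi}{4(m-1)}<\sigma<1$. There is a two-population game with state dimension $m$, $p=1$, $Q^l>0$ and $\kappa\le\sigma$ in which $\mathcal T'(K^*)$ has an eigenvalue with real part greater than one.*

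*In this game, fix any $F^{(1)}$ and any deterministic step sizes in $(0,1]$. If the errors $E^{(s)}$ are independent and have densities, then (7) converges to $F^*$ with probability zero.*

The errors may decay arbitrarily fast. The same construction shows that the factor $2m$ in Lemma 2 is asymptotically exact.

**Corollary 2** *For $m\ge2$, let $\varrho(m,\sigma)$ be the supremum of $\rho(\mathcal T'(K^*))$ over games with state dimension $m$ and $\kappa\le\sigma$. Then*

$$2m-2\le\liminf_{\sigma\to0}\frac{\varrho(m,\sigma)}\sigma\le\limsup_{\sigma\to0}\frac{\varrho(m,\sigma)}\sigma\le2m.$$

## 5 Concluding Remarks and Future Directions

Describing the mean field by a law of motion makes the best response learnable by state-feedback RL. It also lowers the coupling that is safe in the worst case from 1 to $\Theta(1/\min\{m,1+\ln\tau\})$. The size and heterogeneity of the network do not affect this order.

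Our results concern the outer loop, and do not change the sample complexity of the inner zero-order method. The exact constant in Corollary 1 remains open. Theorem 4 does not control τ, so we have not shown that the logarithmic term is necessary for damped iterations. It would also be useful to know which decentralized schemes with finitely many parameters converge for all $\kappa<1$.

## Appendix

### Proof of Proposition 1

Completing the square in the Riccati equation and dropping the control cost gives, for all complex $x,v$,

$$\|x\|_D^2+\|Gx+bv\|_P^2\le\|x\|_P^2+\|v\|^2.$$

Take in turn $x=0$, $v=0$, and $x=z\Psi(z)v$ with $|z|=1$. In the last case $Gx+bv=\bar zx$. With $\psi:=D^{1/2}\Psi$, we obtain

$$b^\top Pb\le I,\qquad D+G^\top PG\le P,\qquad\|\psi\|_\infty\le1.\tag{8}$$

Since $C^{lk}\le D^l$ and $C^{lk}\le D^k$, we have $C=D^{1/2}\tilde CD^{1/2}$ with $\tilde C=D^{-1/2}CD^{-1/2}$, and $\|\tilde C\|\le\kappa$. Let $\mathcal H$ be causal convolution by ψ on $\ell^2$. The linear part of the map in the statement is $\mathcal H\mathcal H^*\tilde C$, which has norm at most κ.

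Hence each $x_0$ starts exactly one $\ell^2$ trajectory that is its own response. This trajectory is linear in $x_0$, and its tails are again such trajectories. It therefore has the form $(F^*)^tx_0$ with $F^*$ stable, and (3) gives $F^*=\mathbb T(F^*)$. Every stable fixed point generates such trajectories, so it equals $F^*$. □

### Proof of Lemma 1

The determinant formula is Sylvester's identity. Also $(I-zF)\Psi=bh_K$, so $(I-zF)^{-1}b=\Psi h_K^{-1}$. On the circle,

$$C=X_F-G^\top X_FF=X_F(I-zF)+(I-\bar zG^\top)\,zX_FF.$$

Multiply by $\Psi^*$ on the left and by $(I-zF)^{-1}b$ on the right. This gives

$$Wh_K^{-1}=J_K(\bar z)+z\,\mathcal T(K)\Psi h_K^{-1}.$$

The first term has only the modes $\bar z^j$, $j\ge0$. The second is analytic and vanishes at zero. Both parts of (6) follow. □

### Proof of Lemma 2

We first recall the inequality of [5]. Let $f$ be a bounded scalar function on the circle, and let $f_j$ be its coefficient of $\bar z^j$. If the Hankel matrix $(f_{i+j})_{i,j\ge0}$ has rank at most $q$, then

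$$\sum_{j\ge0}|f_j|\le2q\|f\|_\infty.\tag{9}$$

Indeed, the matrix has norm at most $\|f\|_\infty$, hence trace norm at most $q\|f\|_\infty$. The trace norm bounds the absolute sum of the diagonal, and also that of the first superdiagonal.

By (8), $\|W_{lk}\|_\infty\le N_{lk}$, which proves the first claim. The $(l,k)$ block of $Wg$ is $(\psi^l)^*y$, where $y=\sum_j\tilde C^{lj}\psi^jg_{jk}$ is analytic and $\|y\|_\infty\le\sum_jN_{lj}\|g_{jk}\|_\infty$. It therefore suffices to show $\|\Pi f\|_\infty\le2d$ for $f=u^*(\psi^l)^*yv$, where $u,v$ are unit vectors and $\|y\|_\infty\le1$.

Drop the index $l$, so that $G$ is $m\times m$. We have $\|f\|_\infty\le1$ and, with $y_i$ the Taylor coefficients of $y$,

$$f_j=\sum_{i\ge0}(D^{1/2}G^{i+j}bu)^*y_iv,\qquad j\ge0.$$

This equals $u^*b^\top(G^\top)^j\xi$ for a fixed $\xi\in\mathbb C^m$. The Hankel rank is thus at most $m$, and (9) gives $\|\Pi f\|_\infty\le2m$.

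By Cauchy–Schwarz and (8), we also have $|f_j|\le\|G^jbu\|_P\le2^{-\lfloor j/\tau\rfloor}$. The modes $j\ge\tau^2$ therefore contribute at most $2\tau2^{-\tau}\le1$. The modes $0\le j<\tau^2$ form the convolution of $f$ with a Dirichlet kernel, whose $L^1$ norm is at most

$$\frac1\pi\int_0^\pi\min\{\tau^2,\pi/t\}\,dt=1+2\ln\tau.$$

Hence $\|\Pi f\|_\infty\le2(1+\ln\tau)$. □

### Proof of Theorem 1

Let $\mathcal B=\{K:\|K\|_\Psi\le1/3\}$. For $K\in\mathcal B$, the Neumann series shows that $h_K$ is invertible on the disc, with $\|h_K^{-1}\|_{\rm net}\le3/2$ and $\|h_K\|_{\rm net}\le4/3$. So $G+bK$ is stable. Lemmas 1 and 2 give

$$\|\mathcal T(K)\|_\Psi\le\kappa+2d\kappa\cdot\tfrac32\cdot\tfrac43\le5d\kappa\le\tfrac5{18}.\tag{10}$$

For $K_1,K_2\in\mathcal B$, write $h_i=h_{K_i}$. By (6),

$$h_{\mathcal T(K_1)}-h_{\mathcal T(K_2)}=\Pi[Wh_1^{-1}(h_2-h_1)h_2^{-1}]\,h_1+\Pi[Wh_2^{-1}]\,(h_1-h_2).$$

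The Lipschitz constant of $\mathcal T$ on $\mathcal B$ is therefore at most $2d\kappa(\frac94\cdot\frac43+\frac32)=9d\kappa\le\frac12$. By Proposition 1, its fixed point in $\mathcal B$ is $K^*$. By (10), errors of size at most $1/18$ keep the iterates in $\mathcal B$. Since $\|K^{(2)}-K^*\|_\Psi\le\frac13+\epsilon$, the stated bound follows by induction.

The offset update is $\nu\mapsto J_K(1)\nu+\Psi(1)^\top\hat\beta$. Lemmas 1 and 2 give

$$\|J_K(1)\|\le3d\kappa\le\tfrac16,\qquad\|J_K(1)-J_{K^*}(1)\|\le\tfrac14\|K-K^*\|_\Psi.$$

Subtracting the two fixed-point equations bounds the distance to $\nu^*$ by $\frac65\cdot\frac14\|K-K^*\|_\Psi\|\nu^*\|$. □

### Proof of Theorem 2

In this proof, inequalities and absolute values are entrywise. Observability gives $Q^l>0$. So $N$ is similar to $D^{-1}C\ge0$, whose row sums are below one, and $\kappa<1$.

Let hats on $G,F,X,\mathbb T$ refer to the game with $A$ replaced by $|A|$. It has the same $P$, $b$ and κ, and $\hat G=|G|$. Its trajectory map (without offsets) preserves nonnegativity, so $\hat F^*\ge0$. Every $F$ with $|F|\le\hat F^*$ is stable, and $\hat{\mathbb T}$ is monotone on $0\le F\le\hat F^*$. Hence $\hat F^{(s)}$ increases to a stable fixed point, which must be $\hat F^*$.

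Using $F_1^i-F_2^i=\sum_jF_1^j(F_1-F_2)F_2^{i-1-j}$, induction gives

$$|F^{(s)}|\le\hat F^{(s)},\qquad|F^{(s+1)}-F^{(s)}|\le\hat F^{(s+1)}-\hat F^{(s)}.$$

So $F^{(s)}$ converges to a stable fixed point of $\mathbb T$, which is $F^*$.

For $|F|\le\hat F^*$, the linear part of the offset update is dominated by $\Gamma=bb^\top(I-\hat G)^{-1}\hat X_{\hat F^*}$. Put $\Lambda=bb^\top(I-\hat G)^{-2}C$. By (8) at $z=1$, $0\le\Lambda\le D^{-1}C$, so $\rho(\Lambda)<1$. The equations for $\hat X_{\hat F^*}$ and $\hat F^*$ give

$$(I-\Gamma)(I-\hat F^*)=(I-\hat G)(I-\Lambda).$$

The positive row vector $w=\mathbf 1^\top(I-\Lambda)^{-1}(I-\hat G)^{-1}$ thus satisfies $w(I-\Gamma)=\mathbf 1^\top(I-\hat F^*)^{-1}>0$. Hence $\rho(\Gamma)<1$. □

### Proof of Lemma 3

The strict bounded real lemma [8] states the following. If $G_0$ is stable and $\|M(zI-G_0)^{-1}b\|_\infty<1$, then some $P>0$ satisfies

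$$R:=I-b^\top Pb>0,\qquad P>M^\top M+G_0^\top(P+PbR^{-1}b^\top P)G_0.$$

Apply it to $G_0=G/r$, which gives $G^\top PG\le r^2P$. Set

$$B=b,\qquad A=(I+bR^{-1}b^\top P)G,\qquad D=P-G^\top(P+PbR^{-1}b^\top P)G.$$

Then $D>M^\top M$, $R+B^\top PB=I$, $(I-bb^\top P)A=G$ and $P=D+A^\top PG$. So $P$ is the stabilizing Riccati solution. Controllability is preserved by feedback. □

### Proof of Lemma 4

At $K^*$, (6) reads $I-W=\Theta(\bar z)h(z)$. Hence

$$(h^*)^{-1}(I-W)h^{-1}=h(\bar z)^{-\top}\Theta(\bar z).$$

The left side is Hermitian and the right side is analytic in $\bar z$, so both equal a real constant $S$. This proves the two identities.

Since $h(0)=I$, the means of $h^*h$ and $(h^{-1})^*h^{-1}$ over the circle are at least $I$. Averaging the last display therefore gives $S\ge(1-\kappa)I$. In the same way, the mean of $h^*Sh=I-W$ is at least $S$, so $S\le(1+\kappa)I$. The bounds on $h^{\pm1}$ follow.

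Differentiating the series for $\mathcal T$ gives

$$\mathcal T'(K^*)[V]=\sum_{i\ge0}b^\top(G^\top)^iX_{F^*}b\;V(F^*)^i.$$

In a basis that triangularizes $F^*$, this map is block triangular on the columns of $V$, with diagonal blocks $J_{K^*}(\lambda)$. □

### Proof of Theorem 3

Both examples use the filters $\phi_j(z)=\delta_j/(1-a_jz)$, where $a_j=1-\delta_j\in[0,1)$. On the disc, $|1-a_jz|\ge\max\{\delta_j,|1-z|/2\}$, so

$$|\phi_j|\le\min\Big\{1,\frac{2\delta_j}{|1-z|}\Big\},\qquad|1-\phi_j|\le\frac{|1-z|}{\delta_j}.\tag{11}$$

Here we take $\delta_j=2^{-j}$ for $0\le j\le n$. All implied constants are absolute.

**Part I: The game.** Let $v:[0,1]\to\mathbb R^3$ be the following path, at constant speed. It goes straight from $0$ to $(\sqrt3,0,-1)$, runs once around $(\sqrt3\cos t,\sqrt3\sin t,-1)$, $0\le t\le2\pi$, and returns straight to $0$. Write $[v]_\times$ for the skew matrix of $y\mapsto v\times y$. Put $\Xi=[v]_\times$ and $\Delta_j=\Xi(j/n)-\Xi((j-1)/n)$, so that $\|\Delta_j\|=O(1/n)$.

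By (11), $\sum_j|\operatorname{Im}\phi_j|\le6$ on the disc. So there is η, equal to an absolute constant divided by $n$, such that $\|\sum_{j=1}^n\Delta_j(\phi_j-\bar\phi_j)\|\le\eta/2$ on the disc. We will realize the positive definite function

$$W=\eta I+\sum_{j=1}^n\Delta_j(\phi_j-\bar\phi_j).\tag{12}$$

By the matrix Fejér–Riesz theorem [14], a trigonometric matrix polynomial of degree at most $n$ that is positive definite on the circle equals $\mathsf p^*\mathsf p$. Here $\mathsf p$ is a polynomial of degree at most $n$, invertible on the disc, and it can be taken real when the coefficients are real. Apply this to $W\prod_{j}|1-a_jz|^2$ and expand in partial fractions. We get $W=\chi^*\chi$, where $\chi=\sum_{j=0}^n\chi_j\phi_j$ has real coefficients and is invertible on the disc.

Let $G=\operatorname{diag}(a_0I_3,\dots,a_nI_3)$, and let $b$ stack the blocks $\delta_jI_3$. This pair is controllable, and Ψ stacks the blocks $\phi_jI_3$. Put $1/r=1+2^{-n-1}$.

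The function $\chi(z)\prod_{j\ge1}\frac{1-a_jz}{z-a_j}$ has no poles in $|z|\ge1$, including infinity. On $|z|=1/r$, each ratio $|z-a_j|/|1-a_jz|$ is largest at $z=1/r$. The maximum principle therefore gives

$$\max_{|z|=1/r}\|\chi(z)\|\le\|\chi\|_\infty\prod_{i\ge1}\frac{1+2^{-i}}{1-2^{-i}}<9\sqrt{2\eta}.$$

Set $\sigma=162\eta$, which is below one for large $n$, and $M=\sigma^{-1/2}[\chi_0\ \cdots\ \chi_n]$. Apply Lemma 3, and put $C=\sigma M^\top M$ and $Q=D-C>0$. Then $\Psi^*C\Psi$ equals (12), and $\kappa\le\sigma=O(1/n)$. Also $\tau\le2^{n+1}$, because $r^{2^{n+1}}\le1/2$.

**Part II: Three rounds.** For analytic $g$, expanding the series gives $\Pi[\phi_jg]=\delta_jg(0)$ and $\Pi[\bar\phi_jg]=\bar\phi_jg(a_j)$. So for every stabilizing $K$ and $|\lambda|\le1$,

$$J_K(\lambda)=\eta I+\sum_{j=1}^n\delta_j\Delta_j-\sum_{j=1}^n\phi_j(\lambda)\,\Delta_j\,h_K(a_j)^{-1}.\tag{13}$$

The first two terms are $O(1/n)$. Write $h_s=h_{K^{(s)}}$. Since $K^{(2)}=0$, (6) gives

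$$h_3=I-\sum_{j=1}^n\Delta_j(\phi_j-\delta_j).$$

On the disc, $h_3+h_3^*\ge(2-\eta/2)I$, so $F^{(3)}$ is stable. By (11),

$$|\phi_j(a_i)-\mathbf 1_{j\le i}|\le2^{1-|i-j|}.\tag{14}$$

Hence $h_3(a_i)=I-\Xi(i/n)+O(1/n)$ and $h_3(1)=I+O(1/n)$. Moreover $\|(I-\Xi)^{-1}\|\le1$, because Ξ is skew. Evaluating (6) and (13) at $1$ gives, as $n\to\infty$,

$$h_4(1)=I-W(1)+J_{K^{(3)}}(1)h_3(1)\longrightarrow I-\Omega,\qquad\Omega:=\int_0^1d\Xi\,(I-\Xi)^{-1}.$$

The two straight legs cancel in Ω. On the circular part, $|v|^2=4$ and $\dot v\perp v$. There $(I-\Xi)^{-1}=\frac15(I+vv^\top+[v]_\times)$ and $[\dot v]_\times[v]_\times=v\dot v^\top$. Therefore

$$\Omega=\frac15\int_0^{2\pi}\big([\dot v]_\times+(\dot v\times v)v^\top+v\dot v^\top\big)\,dt=\frac{3\pi}5\begin{bmatrix}-1&1&0\\-1&-1&0\\0&0&2\end{bmatrix}.$$

The upper $2\times2$ block of $I-\Omega$ has positive determinant, and the last diagonal entry is $1-6\pi/5<0$. So for large $n$, Lemma 1 gives $\det(I-F^{(4)})<0$. Thus $F^{(4)}$ has a real eigenvalue $\lambda>1$. This determinant inequality and the stability of $F^{(2)},F^{(3)}$ persist under small errors.

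An eigenvector $y$ for λ satisfies $y=\lambda^{-1}\Psi(1/\lambda)K^{(4)}y$. Hence $K^{(4)}y\ne0$ and $\|y\|_C=\lambda^{-1}\|\chi(1/\lambda)K^{(4)}y\|>0$. With nondegenerate noise, $\mathbb E\|\bar Z_t\|_C^2$ therefore grows exponentially. Since $Q>0$, the stage cost (1), with $\beta=0$, is at least a positive multiple of $\|\bar Z_t\|_C^2$ under any control. □

### Proof of Corollary 1

The lower bound is Theorem 1. For the upper bound, let $d=\min\{m,1+\ln\tau\}$. If $d$ is large, apply Theorem 3 with $n=\lfloor d/3\rfloor-1$. Then $3(n+1)\le m$ and $2^{n+1}\le e^{d-1}\le\tau$. For bounded $d$, use $\kappa_c\le1$. □

### Proof of Proposition 2

We first show that $J_{K^*}(1)\to0$ as $n\to\infty$. By Lemma 4, the singular values of the real matrix $h(a_j)$ are $1+O(1/n)$. So $h(a_j)^{-1}=h(a_j)^\top+O(1/n)=\Theta(a_j)+O(1/n)$. Then (13) and (14) give

$$\Theta(a_i)=I+\sum_{j\le i}\Delta_j\Theta(a_j)+O(1/n),\qquad\Theta(1)=\Theta(a_n)+O(1/n).$$

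The solution of $dY=d\Xi\,Y$, $Y(0)=I$, satisfies the same recursion at the points $i/n$. By the discrete Gronwall inequality, $\Theta(1)\to Y(1)$.

Along the circular part, the propagator is $\exp(t[e_3]_\times)\exp(t[\sqrt3e_2-e_3]_\times)$. It equals $I$ at $t=2\pi$, because $\|\sqrt3e_2-e_3\|=2$. The propagators of the two legs are inverse to each other. Thus $Y(1)=I$, as required.

Now write $T_i=\|bY_i\|$, where $Y_1=b^\top(I-(G^\top)^k)^{-1}C$ and $Y_2=b^\top(I-G^\top)^{-1}G^\top X_{F^*}$. Then

$$Y_1b=\frac1k\sum_{\omega^k=1}\Psi(\omega)^\top C\Psi(0),\qquad Y_2b=J_{K^*}(1)-J_{K^*}(0).$$

The first has norm at most κ by (8). The second tends to zero, since $J_{K^*}(0)=I-S$.

Complete the columns of $b$ to a basis $[b\ \ tb_\perp]$. In these coordinates $bY_i$ becomes $\begin{bmatrix}Y_ib&tY_ib_\perp\\0&0\end{bmatrix}$. For large $n$ and then small $t>0$, both norms are below one. The change of coordinates only conjugates the iterates. □

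### Proof of Theorem 4

Parts I–III hold for any $\theta\in(0,\pi/(2m-1))$ and any $\sigma\in(\sin\theta,1)$. Let $n=2m$ and $\delta_j=\varepsilon^j$ for $j\in[n]$. Limits are taken as $\varepsilon\to0$, and the $o(1)$ terms are uniform in $z$.

**Part I: The game.** Let $l(j)=1$ for odd $j$ and $l(j)=2$ for even $j$. Population $l$ has $G^l=\operatorname{diag}(a_j)$ and $b^l=(\delta_j)$, over the indices with $l(j)=l$ in increasing order. Let $M_0=[1,-2,2,-2,\dots]\in\mathbb R^{1\times m}$ and $\xi_l=M_0\Psi^l$.

Say that $z$ in the disc has *scale* $j$ if $\ln\delta_j$ is nearest to $\ln|1-z|$. The point $z=1$ has scale $n$. At scale $j$, (11) gives $\phi_i=1+o(1)$ for $i<j$ and $\phi_i=o(1)$ for $i>j$. Also

$$\operatorname{Re}\phi_j-|\phi_j|^2=\frac{\delta_ja_j(1-\operatorname{Re}z)}{|1-a_jz|^2},\tag{15}$$

which is nonnegative on the disc and at most $\delta_j/2$ on the circle. In particular $|1-2\phi_j|\le1$.

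At scale $j$, each $\xi_l$ is within $o(1)$ of one of $0$, $\pm1$, $\phi_j$, $\pm(1-2\phi_j)$. So $\|\xi_l\|_\infty\le1+o(1)$. For small ε, apply Lemma 3 to each population with $r=1$ and $M=(\sin\theta/\sigma)^{1/2}M_0$. Set

$$C^{11}=C^{22}=0,\qquad C^{12}=C^{21}=\sigma M^\top M,\qquad Q^l=D^l-C^{12}>0.$$

Then $\kappa\le\sigma$, the diagonal of $W$ is zero, and $W_{12}=\overline{W_{21}}=\sin\theta\,\bar\xi_1\xi_2$.

Put $u_0=u_1=0$ and $u_j=(-1)^j$ for $j\ge2$. At scale $j$, the off-diagonal entry of $W$ in column $l(j)$ is

$$\sin\theta\,\big((1-\phi_j)u_{j-1}+\phi_ju_j\big)+o(1).\tag{16}$$

**Part II: The spectral factor.** Let $\operatorname{Rot}(t)$ be the planar rotation by $t$. Define unit vectors $q_{-1}=e_1$, $q_0=e_2$ and $q_j=\operatorname{Rot}((j-1)\theta)e_{l(j)}$ for $j\ge1$. They satisfy $q_{j-1}^\top q_j=-u_j\sin\theta$ for $j\ge0$. Set

$$\tilde h=I+\sum_{j=1}^n\phi_j\,(q_j-q_{j-2})\,e_{l(j)}^\top.$$

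At scale $j$, up to $o(1)$, column $l(j)$ of $\tilde h$ is $(1-\phi_j)q_{j-2}+\phi_jq_j$ and the other column is $q_{j-1}$. By (15), both columns have norm $1+o(1)$ on the circle. Comparing their inner product with (16) gives $\tilde h^*\tilde h=I-W+o(1)$ there. The same description of the columns gives, on the disc,

$$\det\tilde h=1-(1-\cos\theta)\phi_2+o(1).\tag{17}$$

This has modulus at least $\cos\theta-o(1)$.

By Lemma 4, $V=h\tilde h^{-1}$ and its inverse are analytic and uniformly bounded, and $V^*SV=I+o(1)$ on the circle. Therefore $z(V^*-V^{-1}S^{-1})=o(1)$. For $j\ge0$, the coefficient of $\bar z^j$ in this function is $V_{j+1}^\top$, where $V_j$ are the Taylor coefficients of $V$.

The entries of $V$ are rational, with degree bounded in terms of $m$, so their Hankel ranks are bounded. By (9), $\sum_{j\ge1}\|V_j\|=o(1)$. Since $V(0)=I+o(1)$, we get $V=I+o(1)$, and then $S=I+o(1)$. Hence

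$$h=\tilde h+o(1),\qquad\Theta=\tilde h^\top+o(1)\qquad\text{on the disc}.\tag{18}$$

**Part III: The spectrum.** Fix $j$ and put $z=1-\delta_jx$. By Lemma 1,

$$\det(I-zF^*)=\det h(z)\prod_{i=1}^n(\delta_i+a_i\delta_jx).$$

Divide by $\delta_j^{n-j}\prod_{i\le j}\delta_i$. By (17) and (18), for $x\in[1,2]$ the result tends to a nonzero multiple of $x^{n-j}(x+x_j)$. Here $x_2=\cos\theta$, and $x_j=1$ for $j\ne2$.

These are polynomials in $x$ of degree at most $n$, so their coefficients converge, and one root tends to $-x_j$. Thus $F^*$ has an eigenvalue $\lambda_j=1-x_j\delta_j(1+o(1))$. These $n$ eigenvalues are distinct, so they are all the eigenvalues of $F^*$. The point $\lambda_j$ has scale $j$, and $\phi_j(\lambda_j)\to1/(1+x_j)$.

By (18), the limit of $\Theta(\lambda_j)^\top$ is as follows.

- For $j=1$, it is $I$.
- For $j=2$, it is triangular, with diagonal entries $1$ and $2\cos\theta/(1+\cos\theta)$.
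- For $j\ge3$, it is $\operatorname{Rot}((j-2)\theta)$ with column $l(j)$ multiplied by $\cos\theta$.

In the last case the determinant is $\cos\theta$ and the trace is $(1+\cos\theta)\cos((j-2)\theta)$. Since $\theta\le(j-2)\theta<\pi-\theta$, the discriminant is negative. By Lemma 4, the limiting spectrum of $\mathcal L$ consists of four numbers in $(0,1]$ and nonreal pairs $\mu_j,\bar\mu_j$ with

$$|\mu_j|^2=\cos\theta,\qquad\operatorname{Re}\mu_j=\cos^2(\theta/2)\cos((j-2)\theta),\qquad3\le j\le2m.\tag{19}$$

**Part IV: Non-convergence.** Choose θ slightly above $\pi/(4m-4)$, so that $\theta<\pi/(2m-1)$ and $\sin\theta<\sigma$. Then $\operatorname{Re}\mu_n<0$, which proves the first claim for small ε.

For the second claim we use a standard invariant-cone argument. The function $\gamma(\alpha,\mu)=(|1-\alpha\mu|-1)/\alpha$ extends continuously to $\alpha=0$, with value $-\operatorname{Re}\mu$. By (19), for every $\alpha\in[0,1]$, the number $\gamma(\alpha,\mu_n)$ is positive and strictly exceeds $\gamma(\alpha,\mu)$ for every limiting eigenvalue $\mu\notin\{\mu_n,\bar\mu_n\}$. By compactness, both inequalities hold with a margin $3\zeta>0$ for the true eigenvalues, once ε is small. Fix such an ε, and let $\gamma_\alpha$ be the value of γ on the leading pair.

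Split the space of gains as $\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_1$ is the plane of the leading pair and $\mathcal V_2$ is the invariant complement. On $\mathcal V_2$, triangularize $\mathcal L$ and rescale the basis so that the off-diagonal part has norm at most ζ. This yields norms such that, for $x\in\mathcal V_1$, $y\in\mathcal V_2$ and $\alpha\in(0,1]$,

$$|(I-\alpha\mathcal L)x|=(1+\alpha\gamma_\alpha)|x|,\qquad|(I-\alpha\mathcal L)y|\le(1+\alpha(\gamma_\alpha-2\zeta))|y|.$$

The map $F\mapsto b^\top X_FF$ is continuously differentiable near $F^*$, so a small ball $\mathcal U$ about $F^*$ has the following property. Suppose two points of $\mathcal U$ differ by $b(x+y)$ and take a step of (7) with the same error. Their images then differ by $b(x'+y')$, where $x'$ and $y'$ are within $\alpha\zeta\max\{|x|,|y|\}$ of $(I-\alpha\mathcal L)x$ and $(I-\alpha\mathcal L)y$. If $|x|\ge|y|$, it follows that

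$$|x'|\ge(1+\alpha(\gamma_\alpha-\zeta))|x|\ge\max\{|x|,|y'|\}.\tag{20}$$

Let $\mathcal A_s$ be the event that the run stays in $\mathcal U$ from time $s+1$ on and converges to $F^*$. Fix all errors except $E^{(s)}$. By iterating (20), two values of $E^{(s)}$ that differ by a nonzero element of $\mathcal V_1$ cannot both lead to $\mathcal A_s$. The Borel set of values that lead to $\mathcal A_s$ thus meets each translate of $\mathcal V_1$ at most once, and is Lebesgue null by Fubini's theorem.

Since $E^{(s)}$ has a density and is independent of the other errors, $\mathbb P(\mathcal A_s)=0$. Convergence to $F^*$ implies $\mathcal A_s$ for some $s$, so it has probability zero. □

### Proof of Corollary 2

For $m\sigma\le1/18$, (10) gives $\|K^*\|_\Psi\le5m\sigma$. Lemmas 1, 2 and 4 and the maximum principle then give

$$\varrho(m,\sigma)\le\frac{2m\sigma}{1-5m\sigma}.$$

For the lower bound, use Parts I–III of the preceding proof with $\sin\theta<\sigma$. By (19),

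$$\varrho(m,\sigma)\ge|1-\mu_{2m}|=2\cos(\theta/2)\sin((m-1)\theta).$$

Let $\theta\uparrow\arcsin\sigma$, and then let $\sigma\to0$. □
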